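# A symmetric Peaceman–Rachford method for n convex functions and the sharp complexity of deterministic proximal splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $n$ convex functions through their proximal operators, given a bound $R$ on the norm of a minimizer. For $M$-Lipschitz terms, we prove that the best dimension-free error that a deterministic algorithm can guarantee with $N\ge 2n-2$ proximal calls lies between $C_nMR/(N+2n-2)$ and $C_nMR/(N-n+1)$, where $C_n=n\sqrt{(n^2-1)/12}$. This determines the oracle complexity to within three sweeps. The upper bound is attained by a weighted average of the iterates of a Peaceman–Rachford method that applies one symmetric rule to each term in turn. The lower bound allows unlimited memory, adaptive step sizes and an adaptive order of calls. It also shows, for fixed $n$, that an asymptotically optimal prescribed order must be cyclic at all but $o(N)$ steps. For unequal Lipschitz constants $M_1\ge\dots\ge M_n$ and $N\ge4n$, the deterministic dimension-free minimax error is $R(\sum_{i\ge2}\sqrt{M_i})^2/N$ up to absolute constants, and a multirate Peaceman–Rachford method attains this order.

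**Key words.** Composite optimization, Peaceman–Rachford splitting, symmetry, oracle complexity, convex feasibility.

**MSC codes.** 90C25, 90C60, 65K10, 68Q25

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^d}F(x)=f_1(x)+\dots+f_n(x),\qquad n\ge2,\tag{1.1}$$

where each $f_i$ is proper, closed and convex and is accessed through its proximal operator. We place the starting point at the origin and assume that $F$ is proper and has a minimizer $x^*$ with $\|x^*\|\le R$.

For $n=2$, the Peaceman–Rachford method [13, 17] alternates between the two terms and treats them identically:

$$x^t=\mathrm{Prox}_{\gamma f_{i_t}}(v^t),\qquad v^{t+1}=2x^t-v^t.\tag{1.2}$$

Zhou and Ma [21] observed that this symmetry is usually lost when there are more terms. They proposed a primal-dual method for $f+h+g\circ A$ that extrapolates both variables. When $h=0$, $A=I$ and the step sizes are reciprocal, their scheme becomes (1.2) at the limiting value $\theta=1$ of its extrapolation parameter. They prove an $\mathcal O(1/t)$ ergodic rate, and their experiments favor symmetry. The same rate holds for asymmetric methods, however, so it does not tell us whether symmetry is the right design principle.

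Many splittings are available for general $n$. They include those of Ryu [18] and Malitsky and Tam [14], the graph-based methods of Bredies, Chenchene and Naldi [3], and the class characterized in [1]. Bassett and Barkley [2] select among such methods by semidefinite programming, and exact rates of the Douglas–Rachford and Davis–Yin methods are studied in [16]. These results concern particular families of algorithms.

For arbitrary deterministic algorithms, the closest result is due to Woodworth and Srebro [19]. For $M$-Lipschitz terms on a ball of radius $R$, they show that the optimal error after $N$ calls has order $n^2MR/N$. Their upper bound uses smoothing and acceleration. Their bounds differ by a constant factor, so they do not distinguish between designs that have this order. Optimal methods have been identified with sharp constants for smooth minimization [8, 12] and for the proximal gradient setting [10]. We ask the corresponding question for splitting: *which deterministic algorithm is best for (1.1), and is it symmetric?*

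We answer this question with the following scheme. Let $i_t\in\{1,\dots,n\}$ satisfy $i_t\equiv t\pmod n$, let $\omega_t=\min\{t,n\}$, and start from $y_1^0=\dots=y_n^0=0$. For $t\ge1$ and $i=i_t$, compute

$$\left\{\begin{aligned}
v^t&=\frac2{\omega_t}\Big(\frac1{n-1}\sum_{j\ne i}y_j^{t-1}-y_i^{t-1}\Big),\\
x^t&=\mathrm{Prox}_{\gamma f_i}(v^t),\\
y_i^t&=y_i^{t-1}+\omega_tx^t,\qquad y_j^t=y_j^{t-1}\quad(j\ne i).
\end{aligned}\right.\tag{1.3}$$

After $N\ge2n-2$ steps, return

$$\hat x=\frac1{n(N-n+1)}\sum_{t=1}^Nw_tx^t,\qquad w_t=\min\{t,n,N+1-t\}.\tag{1.4}$$

For $n=2$ and $t\ge2$, this is (1.2). For $n=3$ and $t\ge5$, it reads

$$v^t=(2x^{t-2}-v^{t-2})+(x^{t-1}-v^{t-1}).$$

After its first sweep, (1.3) coincides with the complete-graph method of [3] at the limiting relaxation parameter $2$. What we add to that iteration are the weights in the first sweep and in the output.

Our results are as follows. All lower bounds concern deterministic algorithms in dimension $d\ge2N+2$.

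1. **Sharp complexity.** For $M$-Lipschitz terms and $N\ge2n-2$, the minimax error $\mathcal E_N$ satisfies
$$\frac{C_nMR}{N+2n-2}\le\mathcal E_N\le\frac{C_nMR}{N-n+1},\qquad C_n=n\sqrt{\frac{n^2-1}{12}},\tag{1.5}$$
and (1.3)–(1.4) achieves the upper bound. The same method is optimal, in the same sense, for the mean distance to $n$ intersecting convex sets.

2. **Necessity of the cyclic order.** Each group of $n$ consecutive calls that omits a term increases the lower bound. For even $n$, algorithms that call all terms in parallel lose an asymptotic factor greater than $\sqrt3$.

3. **Unequal terms.** Let $f_i$ be $M_i$-Lipschitz, with $M_1$ the largest constant. If $f_i$ may be called $K_i\ge1$ times and $K_1\ge\sum_{i\ge2}K_i$, the minimax error is $R\sum_{i\ge2}M_i/K_i$ up to absolute constants. With a total budget $N\ge4n$, it is $R(\sum_{i\ge2}\sqrt{M_i})^2/N$ up to absolute constants. This can be smaller by a factor of order $n$ than the error achievable with equal budgets.

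The lower bounds use the resisting-oracle technique of [15], with a chain adapted to the order of the calls, as in [19]. Our chain gains up to one direction per call, rather than one per round of calls, and its terms are distances to spaces of piecewise constant functions. The main difficulty is to estimate it for every possible order of calls.

Section 2 fixes the oracle model and constructs the hard instances. Section 3 analyzes (1.3), and Section 4 proves its optimality. Section 5 treats unequal Lipschitz constants, and Section 6 concludes.

## 2. Preliminaries

We write $\mathrm{Prox}_{\gamma f}(v)=\arg\min_u\{f(u)+\|u-v\|^2/(2\gamma)\}$, and $P_A$ for the projection onto a closed convex set $A$.

A *call* specifies an index $i$, a point $q$ and a step size $\gamma>0$. It returns $\mathrm{Prox}_{\gamma f_i}(q)$. In the lower bounds it may also return $f_i(q)$ and the subgradient of least norm at $q$. A *deterministic algorithm* chooses each call, and its output $\hat x$, as an arbitrary function of the earlier answers. It knows $n$, $d$, $R$, the Lipschitz constants and its budget, and it respects that budget whatever the answers are. The *minimax error* is the infimum over algorithms of the supremum over instances of $F(\hat x)-F(x^*)$.

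**Lemma 2.1.** *Let $u=\mathrm{Prox}_{\gamma f}(v)$ and $g=(v-u)/\gamma$. For all $x\in\operatorname{dom}f$ and $a\in\mathbb R^d$,*

$$f(u)-f(x)-\langle a,u-x\rangle\le\langle u-x,g-a\rangle=\frac{\|v-(x+\gamma a)\|^2-\|2u-v-(x-\gamma a)\|^2}{4\gamma}.$$

*Proof.* The inequality holds because $g\in\partial f(u)$. The equality is the polarization identity. ∎

We next describe the hard instances. Fix $\Lambda>0$. A *cut rule* assigns to call $t$ a number $s_t$ that depends only on the indices $i_1,\dots,i_t$ called so far, with $0\le s_1\le s_2\le\dots<\Lambda$.

At the end of a run, the cuts $s_t$ with $i_t=i$ divide $(0,\Lambda)$ into *$i$-blocks*. The first $i$-block extends from $0$ to the first such cut. It may be empty, and it is all of $(0,\Lambda)$ if $i$ is never called. Let $V_i\subset L^2(0,\Lambda)$ be the space of functions that vanish on the first $i$-block and are constant on each of the others.

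**Lemma 2.2.** *Fix a cut rule, numbers $M_i>0$, and a deterministic algorithm making at most $N$ calls in dimension $d\ge2N+2$. There are affine subspaces $A_1,\dots,A_n$, with a common point of norm $R$, such that the run on $f_i=M_i\operatorname{dist}(\cdot,A_i)$ ends with*

$$\operatorname{dist}(\hat x,A_i)=\frac R{\sqrt\Lambda}\operatorname{dist}(\xi-\mathbf 1,V_i),\qquad i=1,\dots,n.\tag{2.1}$$

*Here $\xi$ is a step function whose jumps occur only at cuts and which vanishes after the last cut. The statement remains true if each call also returns $P_{A_i}q$.*

*Proof.* Put $r=R/\sqrt\Lambda$ and $s_0=0$. When the algorithm makes call $t$ at a point $q^t$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to $q^1,\dots,q^t$. If it stops after $m$ calls, put $s_{m+1}=\Lambda$ and choose a unit vector $e_{m+1}$ orthogonal to all the earlier $e_t$, to all queries, and to $\hat x$. These choices are possible because $d\ge2N+2$.

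Let $J$ be the linear isometry that sends the normalized indicator of each nonempty cell $(s_{t-1},s_t)$ to $e_t$. Define

$$A_i=\{x:\ J^*x-r\mathbf 1\in V_i\}.$$

Every $A_i$ contains $J(r\mathbf 1)$, which has norm $R$. Projecting a point $q$ onto $A_i$ replaces $J^*q$ by $r$ on the first $i$-block and by its mean on each other $i$-block. The component of $q$ orthogonal to the range of $J$ is unchanged.

We check that call $t$ can be answered when it is made. The function $J^*q^t$ vanishes to the right of $s_t$, and $s_t$ is the right end of an $i_t$-block. The projection therefore changes nothing to the right of $s_t$. Hence $P_{A_{i_t}}q^t$ is determined by $q^t$, $e_1,\dots,e_t$ and $i_1,\dots,i_t$. This projection determines the value, the least-norm subgradient and every proximal point of $f_{i_t}$ at $q^t$.

Finally, $\xi=J^*\hat x/r$ vanishes on the last cell and satisfies (2.1). ∎

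## 3. Convergence analysis

### 3.1. An energy identity

Consider the iterates (1.3), and put

$$g^t=\frac{v^t-x^t}\gamma,\qquad\tau=\frac{(n-1)\gamma}2,\qquad\Gamma=\frac{n(n^2-1)}{12}.$$

Define

$$z_j^t=\frac1n\sum_{k=1}^ny_k^t-y_j^t,\qquad p_j^t=\frac{n-1}2-\big((t-j)\bmod n\big).$$

Then $\sum_jz_j^t=0$, $\sum_jp_j^t=0$ and $\sum_j(p_j^t)^2=\Gamma$. For $x,a_1,\dots,a_n\in\mathbb R^d$ with $\sum_ja_j=0$, let

$$E_t=\sum_{j=1}^n\|z_j^t+p_j^tx-\tau a_j\|^2.$$

**Lemma 3.1.** *For every $t\ge1$,*

$$E_{t-1}-E_t=\frac{2\tau}n\langle\omega_tx^t-nx,\ \omega_tg^t-na_{i_t}\rangle.\tag{3.1}$$

*Proof.* Write $i=i_t$, $W=\omega_tx^t-nx$ and $D_j^t=z_j^t+p_j^tx-\tau a_j$. At step $t$, the number $p_i$ increases by $n-1$ and every other $p_j$ decreases by $1$. Hence

$$D_j^t=D_j^{t-1}-(\delta_{ij}-1/n)W.$$

Since $\sum_jD_j^{t-1}=0$, it follows that

$$E_{t-1}-E_t=2\langle D_i^{t-1},W\rangle-\frac{n-1}n\|W\|^2.$$

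The first line of (1.3) says that $nz_i^{t-1}=\omega_t(\tau g^t+\frac{n-1}2x^t)$. Together with $p_i^{t-1}=-\frac{n-1}2$, this gives

$$D_i^{t-1}=\frac\tau n(\omega_tg^t-na_i)+\frac{n-1}{2n}W.$$

Substitution proves (3.1). ∎

The initial energy $E_0$ contains a cross term in $x$ and the $a_j$. The weights in the first sweep cancel it.

**Lemma 3.2.** *For every $m\ge n-1$,*

$$2\tau\sum_{t=1}^m\omega_t\langle x^t-x,g^t-a_{i_t}\rangle\le\Gamma\|x\|^2+\tau^2\sum_j\|a_j\|^2.\tag{3.2}$$

*Proof.* Let $S_t=\sum_j\|z_j^t\|^2$. Taking $x=0$ and all $a_j=0$ in (3.1) gives $S_{t-1}-S_t=\frac{2\tau}n\omega_t^2\langle x^t,g^t\rangle$. Expanding (3.1) for general $x$ and $a_j$, we obtain

$$\begin{aligned}
2\tau\omega_t\langle x^t-x,g^t-a_{i_t}\rangle={}&E_{t-1}-E_t+\Big(\frac n{\omega_t}-1\Big)(S_{t-1}-S_t)\\
&-2\tau(n-\omega_t)\langle x,a_{i_t}\rangle.
\end{aligned}$$

Sum over $t\le m$. The coefficients $n/\omega_t-1$ are nonnegative and nonincreasing, while $S_0=0$ and $S_t\ge0$. Summation by parts shows that the terms involving $S_t$ have a nonpositive sum. The left side of (3.2) is therefore at most

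$$E_0-2\tau\sum_{j=1}^n(n-j)\langle x,a_j\rangle.$$

Since $z_j^0=0$, $p_j^0=\frac{n-1}2-(n-j)$ and $\sum_ja_j=0$, this equals the right side of (3.2). ∎

### 3.2. Convergence rate

**Theorem 3.3.** *Let $N\ge2n-2$, and let $\hat x$ be given by (1.3)–(1.4).*

*(a) If every $f_i$ is $M$-Lipschitz and $\gamma=\frac RM\sqrt{\frac{n+1}{3(n-1)}}$, then*

$$F(\hat x)-F(x^*)\le\frac{C_nMR}{N-n+1}.$$

*(b) If the $f_i$ are the indicators of closed convex sets $A_i$ with a common point of norm at most $R$, then*

$$\frac1n\sum_i\operatorname{dist}(\hat x,A_i)\le\Big(\frac1n\sum_i\operatorname{dist}^2(\hat x,A_i)\Big)^{1/2}\le\frac{C_nR}{n(N-n+1)}.$$

*Proof.* Average (3.2) over $m=N-n+1,\dots,N$. Step $t$ receives the weight $\omega_t\min\{n,N+1-t\}/n=w_t$. For each $i$,

$$\sum_{t\le m,\ i_t=i}\omega_t=m-\big((m-i)\bmod n\big),$$

and the average of this quantity over the same $m$ is $N-n+1$. Thus

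$$\bar x_i=\frac1{N-n+1}\sum_{t\le N,\ i_t=i}w_tx^t$$

is a convex combination of iterates, and $\hat x=\frac1n\sum_i\bar x_i$. Lemma 2.1, convexity and $\sum_ia_i=0$ give

$$\sum_i\big[f_i(\bar x_i)+\langle a_i,\hat x-\bar x_i\rangle\big]-F(x^*)\le\frac{\Gamma R^2+\tau^2\sum_i\|a_i\|^2}{2\tau(N-n+1)}.$$

Let $\rho=(\sum_i\|\hat x-\bar x_i\|^2)^{1/2}$. Choose $a_i=\frac{\sqrt\Gamma R}{\tau\rho}(\hat x-\bar x_i)$, or $a_i=0$ if $\rho=0$. These vectors sum to zero, so

$$\sum_if_i(\bar x_i)+\frac{\sqrt\Gamma R}\tau\rho-F(x^*)\le\frac{\Gamma R^2}{\tau(N-n+1)}.\tag{3.3}$$

In case (a), the choice of $\gamma$ gives $\sqrt\Gamma R/\tau=\sqrt nM$. Moreover, $F(\hat x)\le\sum_if_i(\bar x_i)+\sqrt nM\rho$. The claim follows from (3.3) and $\sqrt{n\Gamma}=C_n$.

In case (b), we have $\bar x_i\in A_i$, and (3.3) becomes $\rho\le\sqrt\Gamma R/(N-n+1)$. ∎

## 4. Optimality of the symmetric method

### 4.1. A chain inequality for arbitrary orders

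Fix any sequence $i_1,\dots,i_N\in\{1,\dots,n\}$, and consider the $K=N+2n-2$ positions $2-n,\dots,N+n-1$. For $1\le t\le N$, give the label $i_t$ to the gap between positions $t$ and $t+1$. The gaps labelled $i$ divide the positions into $i$-blocks. Blocks belonging to different indices are counted separately. A block is *short* if it has at most $n$ positions, and *long* otherwise.

Throughout this subsection, $\xi\in\mathbb R^K$ satisfies

$$\xi_s=1\quad(s\le0),\qquad\xi_s=0\quad(s>N).\tag{4.1}$$

For a block $B$ of length $\ell\ge2$, put

$$G_B=\sqrt{\frac3{\ell^2-1}}\sum_{s<s',\ s,s'\in B}|\xi_s-\xi_{s'}|.$$

Put $G_B=0$ for a singleton. We estimate these quantities through the level sets of $\xi$, as in the coarea formula.

**Lemma 4.1.** *There is $\eta\in(0,\frac12)$, depending only on $n$, such that*

$$\sum_{B\text{ short}}G_B+(1-2\eta)\sum_{B\text{ long}}G_B\ge C_n.\tag{4.2}$$

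*Proof.* Define

$$\varphi(\alpha,\beta)=\frac{\sqrt3\,\alpha\beta}{\sqrt{(\alpha+\beta)^2-1}}\quad(\alpha,\beta\ge1),\qquad\varphi(\alpha,0)=\varphi(0,\beta)=0.$$

Given a level $u$, call a position $s$ *high* if $\xi_s>u$ and *low* otherwise. Let $H_B(u)$ and $L_B(u)$ count the high and low positions of $B$. Then

$$G_B=\int_{\mathbb R}\varphi(H_B(u),L_B(u))\,du.\tag{4.3}$$

We first show that, for integers $\alpha,\beta\ge1$, the mixed difference

$$\mu(\alpha,\beta)=\varphi(\alpha,\beta)-\varphi(\alpha-1,\beta)-\varphi(\alpha,\beta-1)+\varphi(\alpha-1,\beta-1)$$

is positive. For $\beta=1$, this holds because $\varphi(\alpha,1)=\sqrt{3\alpha/(\alpha+2)}$ is increasing. The case $\alpha=1$ is symmetric. For $\alpha,\beta\ge2$, it holds because on $[1,\infty)^2$, with $\ell=\alpha+\beta$,

$$\partial_\alpha\partial_\beta\varphi=\sqrt3\,\frac{\alpha\beta(2\ell^2+1)-(\ell^2-1)}{(\ell^2-1)^{5/2}}>0.$$

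We have $\varphi(H,L)=\sum_{\alpha\le H,\,\beta\le L}\mu(\alpha,\beta)$. Let $\varphi_0(H,L)$ be the part of this sum with $\alpha+\beta\le n$. Then $\varphi_0=\varphi$ when $H+L\le n$. If $H,L\ge1$ and $H+L>n$, the difference $\varphi-\varphi_0$ contains one of the finitely many positive terms with $\alpha+\beta=n+1$, while $\varphi_0$ is bounded in terms of $n$. Hence there is $\eta\in(0,\frac12)$, depending only on $n$, with $\varphi_0\le(1-2\eta)\varphi$ whenever $H+L>n$.

Now fix $u\in(0,1)$ and $\alpha,\beta\ge1$ with $\alpha+\beta\le n$. Slide a window of $\alpha+\beta$ consecutive positions from left to right. By (4.1), the first window has at least $\alpha$ high positions and the last has at most $\alpha$. Each shift changes this number by at most one. Some window therefore has exactly $\alpha$ high and $\beta$ low positions.

This window has $\alpha+\beta-1$ internal gaps, so at least $n+1-\alpha-\beta$ labels are absent from it. For each absent label $i$, the window lies inside one $i$-block. Thus at least $n+1-\alpha-\beta$ blocks satisfy $H_B\ge\alpha$ and $L_B\ge\beta$. Consequently,

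$$\sum_B\varphi_0(H_B,L_B)\ge\sum_{\alpha+\beta\le n}(n+1-\alpha-\beta)\mu(\alpha,\beta)=\sum_{j=1}^{n-1}\varphi(j,n-j)=C_n.$$

The first equality counts the integers $j$ with $\alpha\le j\le n-\beta$. The second uses $\sum_jj(n-j)=n(n^2-1)/6$. Integrating over $u\in(0,1)$ proves (4.2). ∎

Let $\Delta_i$ be the Euclidean distance from $\xi$ to the vectors that are constant on every $i$-block. We measure the irregularity of the order by

$$D=\#\{1\le t\le N-n+1:\ i_t,\dots,i_{t+n-1}\text{ are not all distinct}\}.\tag{4.4}$$

**Lemma 4.2.** *There is $\kappa_n\in(0,1)$, depending only on $n$, such that*

$$\sum_{i=1}^n\Delta_i\ge\frac{C_n}{\sqrt{K-\kappa_nD}}.$$

*Proof.* Let $B$ have length $\ell\ge2$. Sort its positions by increasing value of $\xi$, and assign to the $k$th position the number $\sqrt{3/(\ell^2-1)}\,(2k-\ell-1)$. This defines a vector $a_B$ supported on $B$, with zero sum, such that

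$$\langle a_B,\xi\rangle=G_B,\qquad\|a_B\|^2=\ell.$$

For singletons, let $a_B=0$. We use the slack in (4.2) to shorten some of these vectors.

Call a pair $\{s,s+1\}$ *marked* if it lies in a long block. At any level, a block contains at most $2\min\{H_B,L_B\}\le3\varphi(H_B,L_B)$ adjacent pairs with one high and one low position. By (4.3),

$$\sum_{\{s,s+1\}\text{ marked}}|\xi_s-\xi_{s+1}|\le3\sum_{B\text{ long}}G_B.\tag{4.5}$$

Put $\epsilon=\eta/(3n)$ and $\kappa_n=2\epsilon/n^2$, and define $a_B'$ as follows.

- If $B$ is long, let $a_B'=(1-\eta)a_B$.
- If $B$ is short and contains a marked pair, choose one such pair. Move the two corresponding entries of $a_B$ toward each other by $\epsilon$ each. They differ by at least $2/n$, so $\|a_B'\|^2\le|B|-4\epsilon/n+2\epsilon^2\le(1-\kappa_n)|B|$.
- Otherwise, let $a_B'=a_B$.

Every $a_B'$ has zero sum. Each marked pair is chosen at most $n$ times, so (4.5) and (4.2) give

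$$\sum_B\langle a_B',\xi\rangle\ge\sum_{B\text{ short}}G_B+(1-\eta-3n\epsilon)\sum_{B\text{ long}}G_B\ge C_n.$$

If $t$ is counted in (4.4), the positions $t,\dots,t+n$ lie in a common long block. Every block containing $t+1$ is then a singleton or contains a marked pair. In either case it satisfies $\|a_B'\|^2\le(1-\kappa_n)|B|$.

For each $i$, let $a_i$ be the sum of the $a_B'$ over the $i$-blocks. The preceding observation gives $\|a_i\|^2\le K-\kappa_nD$. Since $a_i$ is orthogonal to the vectors that are constant on $i$-blocks,

$$C_n\le\sum_i\langle a_i,\xi\rangle\le\sqrt{K-\kappa_nD}\,\sum_i\Delta_i.\qquad∎$$

### 4.2. The minimax error

**Theorem 4.3.** *Let $d\ge2N+2$ and $K=N+2n-2$. For every deterministic algorithm making $N$ calls, there are $M$-Lipschitz convex functions $f_1,\dots,f_n$, whose sum has a minimizer of norm at most $R$, such that*

$$F(\hat x)-F(x^*)\ge\frac{C_nMR}{\sqrt{K(K-\kappa_nD)}}\ge\frac{C_nMR}{N+2n-2}.\tag{4.6}$$

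*Here $D$ is the irregularity (4.4) of the order used on this instance.*

*Likewise, for every deterministic algorithm using $N$ projections, there are affine subspaces $A_i$, with a common point of norm $R$, such that*

$$\frac1n\sum_i\operatorname{dist}(\hat x,A_i)\ge\frac{C_nR}{n(N+2n-2)}.$$

*Proof.* Apply Lemma 2.2 with $s_t=t$, $\Lambda=N+n-1$ and $M_i=M$. Identify $\xi$ with its values on the unit cells, and prepend $n-1$ entries equal to $1$. The resulting vector satisfies (4.1).

Any element of $\mathbf 1+V_i$, extended in the same way, is constant on the $i$-blocks of Section 4.1. Hence (2.1) gives $\operatorname{dist}(\hat x,A_i)\ge R\Delta_i/\sqrt K$. Since $F(x^*)=0$, Lemma 4.2 proves both claims. ∎

An algorithm that stops early can be padded with unused calls, so Theorems 3.3 and 4.3 prove (1.5). We record three consequences.

**Corollary 4.4.** *Consider deterministic algorithms for $M$-Lipschitz terms, with guarantees that hold in every dimension.*

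*(a) For $0<\varepsilon\le MR$, the least number $N(\varepsilon)$ of calls that guarantees error at most $\varepsilon$ satisfies*

$$\frac{C_nMR}\varepsilon-2n+2\le N(\varepsilon)<\frac{C_nMR}\varepsilon+n.$$

*(b) Fix $n$. If a family of algorithms has worst-case error $(1+o(1))C_nMR/N$, then on the instances of Theorem 4.3 it has $D=o(N)$, and $i_{t+n}=i_t$ for all but $o(N)$ values of $t$. If the order is prescribed in advance, these are properties of the order itself.*

*(c) Let $n$ be even. Suppose an algorithm works in $k$ rounds, calls every term once per round, and chooses the calls of a round before seeing any of their answers. With $N=nk$, its worst-case error is at least $n^2MR/(2(N+3n))$.*

*Proof.* (a) Apply (4.6) for the lower bound. For the upper bound, apply Theorem 3.3 with $N=\lceil C_nMR/\varepsilon\rceil+n-1$. This is at least $2n-2$ because $C_n\ge n-1$.

(b) The bound (4.6) forces $D=o(N)$. If the groups of $n$ calls starting at $t$ and at $t+1$ both consist of distinct indices, then $i_{t+n}=i_t$.

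(c) Divide the indices into two halves $I$ and $I'$. Execute odd rounds in the order $I,I'$ and even rounds in the order $I',I$. This does not change the algorithm, and its calls now form $k+1$ runs that alternate between the halves.

Apply Lemma 2.2 with $\Lambda=k+2$, assigning the cut $j$ to every call of the $j$th run. The spaces $V_i$ coincide within each half. Lemma 4.2, applied to two labels and a sequence of length $k+1$, gives an error of at least

$$\frac{nM}2\cdot\frac R{\sqrt{k+2}}\cdot\frac{C_2}{\sqrt{k+3}}\ge\frac{nMR}{2(k+3)},$$

since $C_2=1$. ∎

Part (c) covers the standard product-space splittings and accelerated methods applied to a sum of Moreau envelopes. Its leading constant satisfies $n^2/2>\sqrt3\,C_n$.

## 5. Unequal Lipschitz constants

When the terms differ in size, they should not be called equally often. We now determine the best allocation of calls, up to absolute constants.

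### 5.1. A multirate Peaceman–Rachford method

Let $f_i$ be $M_i$-Lipschitz for $i\ge2$, with $M_i>0$. The function $f_1$ need only be proper, closed and convex. Fix integers $K_i\ge1$ and put $\gamma_i=R/M_i$ for $i\ge2$.

The method runs on a clock $s\in[0,1)$. For each $i\ge2$, divide this interval into the periods $I_i^k=[\frac{k-1}{K_i},\frac k{K_i})$, $1\le k\le K_i$. Let $z_i(s)=z_i^k$ on $I_i^k$, start from $z_i^1=0$, and compute

$$\left\{\begin{aligned}
x(s)&=\arg\min_x\Big\{f_1(x)+\sum_{i\ge2}\frac{\|x-z_i(s)\|^2}{2\gamma_i}\Big\},\\
v_i^k&=2K_i\int_{I_i^k}x(s)\,ds-z_i^k,\\
x_i^k&=\mathrm{Prox}_{\gamma_if_i}(v_i^k),\qquad z_i^{k+1}=2x_i^k-v_i^k.
\end{aligned}\right.\tag{5.1}$$

The first line is one proximal call to $f_1$, and its result changes only when a period ends. Thus the integrals are finite sums, $f_i$ is called $K_i$ times for $i\ge2$, and $f_1$ is called at most $\sum_{i\ge2}K_i$ times.

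With equal $K_i$, this is Peaceman–Rachford splitting on a weighted version of the reduced product space of [4, 6]; ergodic rates for Peaceman–Rachford splitting are given in [7]. Deterministic updates of dual blocks at different rates also appear in [20], and square-root sampling rules for randomized proximal methods appear in [5].

**Theorem 5.1.** *The output $\hat x=\int_0^1x(s)\,ds$ satisfies*

$$F(\hat x)-F(x^*)\le R\sum_{i\ge2}\frac{M_i}{K_i}.$$

*Proof.* All sums over $i$ in this proof start at $2$. Let $\bar x_i=K_i^{-1}\sum_kx_i^k$. Choose $a_i$ with $\|a_i\|\le M_i$ and $\langle a_i,\hat x-\bar x_i\rangle=M_i\|\hat x-\bar x_i\|$. Put $u_i^\pm=x^*\pm\gamma_ia_i$.

Since $\sum_i(z_i(s)-x(s))/\gamma_i\in\partial f_1(x(s))$, polarization gives

$$f_1(x(s))-f_1(x^*)+\sum_i\langle a_i,x(s)-x^*\rangle\le\sum_i\frac{\|z_i(s)-u_i^-\|^2-\|2x(s)-z_i(s)-u_i^+\|^2}{4\gamma_i}.$$

Integrate, and apply Jensen's inequality to $f_1$ and, on each period, to the last squared norm. This yields

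$$f_1(\hat x)-f_1(x^*)+\sum_i\langle a_i,\hat x-x^*\rangle\le\sum_i\sum_k\frac{\|z_i^k-u_i^-\|^2-\|v_i^k-u_i^+\|^2}{4\gamma_iK_i}.$$

For each $i\ge2$, Lemma 2.1 and convexity give

$$f_i(\bar x_i)-f_i(x^*)-\langle a_i,\bar x_i-x^*\rangle\le\sum_k\frac{\|v_i^k-u_i^+\|^2-\|z_i^{k+1}-u_i^-\|^2}{4\gamma_iK_i}.$$

Add these inequalities. The right side telescopes, and $f_i(\hat x)\le f_i(\bar x_i)+\langle a_i,\hat x-\bar x_i\rangle$ by the choice of $a_i$. Since $\|u_i^-\|\le2R$,

$$F(\hat x)-F(x^*)\le\sum_i\frac{\|u_i^-\|^2}{4\gamma_iK_i}\le R\sum_i\frac{M_i}{K_i}.\qquad∎$$

### 5.2. A partition of unity

To prove a matching lower bound, we attach a price $c_i>0$ to each call of $f_i$, $i\ge2$. Put

$$S=\sum_{i\ge2}\sqrt{c_iM_i},\qquad\sigma_i=\frac{M_i}{S^2}\quad(i\ge2),\qquad\sigma_1=\max_{i\ge2}\sigma_i.$$

**Lemma 5.2.** *Consider finitely many closed intervals with disjoint interiors in $[0,L]$. Suppose each has a label $i\in\{2,\dots,n\}$ and length $c_i$. There are Lipschitz functions $b_1,\dots,b_n$ on $[0,L]$, with sum $1$, such that:*

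1. *for $i\ge2$, $b_i$ vanishes at the midpoint of every interval labelled $i$;*
2. *$b_1$ vanishes outside the interiors of the intervals;*
3. *$\|b_i'\|_{L^2}\le1568\,\sigma_i\sqrt{2L}$ for every $i$.*

*Proof.* For $i\ge2$, let $\pi_i=\sqrt{c_iM_i}/S$ and $\lambda_i=c_i/\pi_i$. Then $\sum_i\pi_i=1$ and $\sigma_i=\pi_i/\lambda_i$. Relabel so that $\lambda_2\le\dots\le\lambda_n$. Set $\delta=1/112$ and $m_1=0$, and define

$$m_i=\pi_2+\dots+\pi_i,\qquad\ell_i=\delta m_i\lambda_i,\qquad\alpha_i=1-\frac{m_{i-1}^2}{m_i^2}\le\frac{2\pi_i}{m_i}=\frac{2\delta c_i}{\ell_i}.$$

Let $h_i(s)$ be the distance from $s$ to the intervals labelled $i$, with $h_i=\infty$ if there are none. Put

$$\theta_i=\alpha_i\min\Big\{1,\frac{h_i+c_i}{\ell_i}\Big\},\qquad\rho_i=\prod_{j>i}(1-\theta_j),\qquad\beta_i=\theta_i\rho_i.$$

Call $i$ *light* if $\ell_i>c_i$. A light index has $\alpha_i\le2\delta<\frac12$. Any other index has $\theta_i\equiv\alpha_i$. In particular, $\ell_2=\delta c_2$ gives $\theta_2\equiv1$, and so $\sum_{i\ge2}\beta_i=1$.

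*Step 1: the size of $\rho_i$.* For an interval $I$ with a light label $i$, write $\ell_I=\ell_i$. Define

$$Z(s)=\sum_{I\text{ light}}\frac{|I|}{\ell_I}\,\mathbf 1\{\operatorname{dist}(s,I)<\ell_I\}.$$

The inequality $\theta_j(s)<\alpha_j$ can hold only if $j$ is light and $h_j(s)<\ell_j$. In that case,

$$1-\theta_j(s)\le1\le(1-\alpha_j)e^{2\alpha_j}\le(1-\alpha_j)e^{4\delta c_j/\ell_j}.$$

Since $\prod_{j>i}(1-\alpha_j)=m_i^2$, we obtain

$$\rho_i\le m_i^2e^{4\delta Z}.\tag{5.2}$$

*Step 2: the moments of $Z$.* The following estimate is an elementary instance of the John–Nirenberg bound for the balayage of a Carleson measure [9, 11].

Expand $Z^k$ and, at the cost of a factor $k!$, order the intervals so that $\ell_{I_1}\ge\dots\ge\ell_{I_k}$. In a nonzero term, $s$ lies in the $\ell_{I_k}$-neighborhood of $I_k$, which has length at most $3\ell_{I_k}$. Moreover, $I_{j+1}$ lies in the $3\ell_{I_j}$-neighborhood of $I_j$. For a given $I_j$, the possible intervals $I_{j+1}$ therefore have total length at most $7\ell_{I_j}$.

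Integrate in $s$, and then sum over $I_k,\dots,I_1$ in that order. This gives $\int_0^LZ^k\le k!\,7^kL$. Hence

$$\int_0^Le^{8\delta Z}\le L\sum_{k\ge0}(56\delta)^k=2L.\tag{5.3}$$

*Step 3: derivatives.* Almost everywhere, $|\theta_j'|\le\alpha_j/\ell_j\le2\pi_j/(\delta\lambda_jm_j^2)$, and $\theta_j'=0$ unless $j$ is light. Using $\pi_j/m_j^2\le1/m_{j-1}-1/m_j$, we find

$$\sum_{j>i}\frac{|\theta_j'|}{1-\theta_j}\le\frac4{\delta\lambda_i}\sum_{j>i}\frac{\pi_j}{m_j^2}\le\frac4{\delta\lambda_im_i}.$$

The product rule, the bound $\theta_i\le2\pi_i/m_i$ and (5.2) give

$$|\beta_i'|\le\rho_i\,\frac{2\sigma_i+8\sigma_i}{\delta m_i^2}\le\frac{10}\delta\sigma_ie^{4\delta Z}.$$

On an interval labelled $i$ we have $h_i=0$, and therefore

$$\beta_i\le\rho_i\frac{\alpha_ic_i}{\ell_i}\le\frac2\delta\sigma_ic_ie^{4\delta Z}.$$

On each such interval, with midpoint $\bar s$, let $\chi_i(s)=2|s-\bar s|/c_i$. Let $\chi_i=1$ elsewhere. Define

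$$b_i=\chi_i\beta_i\quad(i\ge2),\qquad b_1=\sum_{i\ge2}(1-\chi_i)\beta_i.$$

These functions sum to $1$ and have the required zeros. The terms of $b_1$ are nonzero on disjoint sets. The last two estimates therefore give $|b_i'|\le(14/\delta)\sigma_ie^{4\delta Z}$ for every $i$, including $i=1$. The third property now follows from (5.3). ∎

### 5.3. The minimax error

**Theorem 5.3.** *Let $M_1\ge\max_{i\ge2}M_i$ and $T\ge\sum_{i\ge2}c_i$. Consider a deterministic algorithm that makes at most $N$ calls in dimension $d\ge2N+2$ and spends at most $T$, with calls to $f_1$ free of charge. There are $M_i$-Lipschitz convex functions $f_i$, whose sum has a minimizer of norm at most $R$, such that*

$$F(\hat x)-F(x^*)\ge\frac R{6272\,T}\Big(\sum_{i\ge2}\sqrt{c_iM_i}\Big)^2.$$

*Proof.* We may take $M_1=\max_{i\ge2}M_i$, so that $M_i=S^2\sigma_i$ for all $i$. Put $c_1=0$ and apply Lemma 2.2 with

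$$\Lambda=2T,\qquad s_t=\sum_{u<t}c_{i_u}+\tfrac12c_{i_t}.$$

The paid calls occupy consecutive intervals of lengths $c_{i_t}$ in $[0,T]$, and their cuts are the midpoints. The cuts of $f_1$ lie outside the interiors of these intervals.

Append one more interval of each label $2,\dots,n$. All intervals then lie in $[0,2T]$. Let $b_i$ be given by Lemma 5.2 with $L=2T$. Each $b_i$ vanishes at every cut of $f_i$. It also has at least one zero in $[0,2T]$, so $|b_i(T)|\le\sqrt T\,\|b_i'\|_{L^2}$.

Define $a_i=b_i'$ on $(0,T)$ and $a_i=-b_i(T)/T$ on $(T,2T)$. Then

$$\|a_i\|_{L^2}\le\sqrt2\,\|b_i'\|_{L^2}\le3136\,\sigma_i\sqrt{2T}.$$

The function $a_i$ has a primitive that vanishes at $2T$ and at every cut of $f_i$. Its integral over each $i$-block other than the first is therefore zero, so $a_i\perp V_i$.

The sum $\sum_ia_i$ equals $0$ on $(0,T)$ and $-1/T$ on $(T,2T)$. Since $\xi=0$ on $(T,2T)$,

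$$1=\sum_i\langle a_i,\xi-\mathbf 1\rangle\le3136\sqrt{2T}\sum_i\sigma_i\operatorname{dist}(\xi-\mathbf 1,V_i).$$

By (2.1), the right side equals $6272\,T\,F(\hat x)/(RS^2)$. As $F(x^*)=0$, the theorem follows. ∎

**Corollary 5.4.** *Let $f_i$ be $M_i$-Lipschitz, with $M_1\ge\max_{i\ge2}M_i$. We allow $M_1=\infty$, meaning that $f_1$ is any proper closed convex function. Let $N$ be the total budget of calls, and let $d\ge2N+2$.*

*(a) If $f_i$ may be called $K_i\ge1$ times and $K_1\ge\sum_{i\ge2}K_i$, the deterministic minimax error $\mathcal E$ satisfies*

$$\frac R{6272}\sum_{i\ge2}\frac{M_i}{K_i}\le\mathcal E\le R\sum_{i\ge2}\frac{M_i}{K_i}.$$

*The lower bound holds for every finite $K_1$.*

*(b) If $N\ge4n$ calls may be allocated freely and adaptively, then*

$$\frac R{6272\,N}\Big(\sum_{i\ge2}\sqrt{M_i}\Big)^2\le\mathcal E\le\frac{4R}N\Big(\sum_{i\ge2}\sqrt{M_i}\Big)^2.$$

*Proof.* (a) The upper bound is Theorem 5.1. For the lower bound, apply Theorem 5.3 with $c_i=M_i/K_i^2$ and $T=\sum_{i\ge2}M_i/K_i$. Then $S=T\ge\sum_{i\ge2}c_i$.

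(b) For the lower bound, take $c_i=1$ and $T=N$, so that $S=\sum_{i\ge2}\sqrt{M_i}$. For the upper bound, use (5.1) with $K_i=\lceil N\sqrt{M_i}/(4S)\rceil$. The number of calls is at most $2\sum_{i\ge2}K_i\le N/2+2n\le N$, and Theorem 5.1 gives an error of at most $4RS^2/N$. ∎

For example, let $M_1=M_2=1$ and $M_i=n^{-2}$ for $i\ge3$. Then $\mathcal O(n+R/\varepsilon)$ calls suffice for accuracy $\varepsilon$. By part (a), a deterministic algorithm with the same budget for every term needs a total budget of $\Omega(nR/\varepsilon)$. This applies to every splitting that evaluates each proximal operator once per iteration.

## 6. Conclusion

For $n$ convex functions with a common Lipschitz constant, a symmetric Peaceman–Rachford method is optimal among all deterministic proximal algorithms in high dimension, to within three sweeps. Its cyclic order is asymptotically necessary on the hard instances. With unequal constants, the optimal order of complexity is attained by calling each term other than the largest at a rate proportional to the square root of its Lipschitz constant.

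The upper bounds concern averaged outputs and require a proximal operator for every term. In particular, they do not cover a term $g\circ A$ that is accessed only through products with $A$, as in [21]. The lower bounds do not apply to randomized algorithms, which can have a better dependence on $n$ [19]. The constants in Section 5 have not been optimized, and the sharp constant for unequal terms remains open.
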